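# Average Reward Optimization with Discounting Reinforcement Learners in Stochastic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinke, Uchibe and Doya showed that an infinite ensemble of discounting Q-learners maximizes the average reward per episode in deterministic tasks with rewards at goal states. We determine what such ensembles achieve when transitions are stochastic. For tasks of horizon $H$, finitely many independent learners come within a factor $1+\frac1e\ln H$ of the optimum, and this factor is sharp up to the additive 1. They are exactly optimal whenever the rewarded episodes of an optimal policy have a fixed length, which contains the deterministic theorem. If each learner also bootstraps from its neighbor, $O(\epsilon^{-2}\ln H\ln\ln H)$ learners earn a $1-\epsilon$ fraction of the optimum in every task of horizon $H$. We prove a matching lower bound for all non-negative linear couplings of Q-learners.

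**Keywords:** reinforcement learning, average reward, Q-learning, modular, stochastic MDPs, lower bounds

## 1 Introduction

Consider a Markov decision process (MDP) whose episodes end after $T$ steps with a reward $R$. A policy $\pi$ can be judged by (a) its discounted reward or (b) its average reward per episode:

$$\text{(a)}\ \ E^\pi\big[\gamma^{T-1}R\big],\qquad\qquad \text{(b)}\ \ J(\pi)=E^\pi[R/T].$$

Q-learning solves (a). The Average Reward Independent Gamma Ensemble (AR-IGE) of Reinke, Uchibe and Doya [14] addresses (b) by running Q-learning modules with many discount factors and following one of them. Its optimality proof requires deterministic transitions and lets the number of modules tend to infinity.

We remove both requirements. In the following summary, $H$ bounds the reward-weighted mean episode length of an optimal policy.

1. **Independent modules.** A module of a finite ensemble, identified from its value alone, is within a factor $1+\frac1e\ln H$ of the optimum. The factor is 1 if the optimal policy's rewarded episodes have a fixed length, and $\lceil H/2\rceil$ modules then suffice (Theorem 1). The constant $1/e$ and the number $\lceil H/2\rceil$ are best possible (Theorem 2).
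2. **Coupled modules.** A chain of $O(\epsilon^{-2}\ln H\ln\ln H)$ discounting modules earns a $1-\epsilon$ fraction of the optimum (Theorem 3). For small $\epsilon$ and large $H$, no non-negative linear coupling achieves this with a smaller order of modules (Theorem 4).

After the related work, we define the tasks and the ensembles. The proofs follow in Section 5, and Section 6 illustrates the bounds.

## 2 Related Work

The closest result is that of [14], whose framework is developed further in [12]. Reinke [13] applied the ensemble to criterion (b) in a stochastic grid world. The guarantee for (b) given there is still the deterministic one, and the stochastic case is evaluated experimentally. That paper also introduces an ensemble with one module per number of steps, in which each module bootstraps from its neighbor.

Criterion (b) is a form of hyperbolic discounting. Kurth-Nelson and Redish [6] and Fedus et al. [4] represent a hyperbolic discount as a mixture of exponential ones, and Lemma 2 uses this identity. Combining the optimal values of independent modules need not give an optimal policy. Exact formulations use time-dependent values [9, 15], which in discrete time means one Q-function per step. Our chain needs a number of Q-functions that is nearly logarithmic in the horizon.

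In stochastic tasks, (b) differs from the long-run rate $E[R]/E[T]$. Reductions of the long-run criterion to discounting are known [5], and we do not treat it.

The chain changes modules like a Morris counter [10] in floating-point form [3]. Replacing elapsed time by memoryless stages, so that each stage is a stationary problem, is the idea of Carr's randomization [2]. Nelson and Yu [11] determine the number of bits of approximate counters up to a constant factor. Aldous and Shepp [1] show that a Markov chain with few states cannot have a concentrated absorption time. Theorem 4 exploits a related obstruction, using the path expansion of Mason [8] and the Poisson description of loops found in [7].

## 3 Stochastic Goal-Only-Reward MDPs

A *task* is a finite MDP with arbitrary transition probabilities, a set of goal states, and a non-goal start state $s_0$. Entering a goal ends the episode and pays that goal's reward $R\ge0$. Other transitions pay nothing. Episodes that never end contribute zero to every expectation containing $R$.

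Policies may be randomized and history-dependent. Let $J^*=\sup_\pi J(\pi)$, and assume $J^*>0$. For a policy with $J(\pi)>0$, define its shortest and its mean rewarded length:

$$T_0(\pi)=\min\{t: P^\pi(T=t,\,R>0)>0\},\qquad T_1(\pi)=\frac{E^\pi[RT]}{E^\pi[R]}.$$

For an integer $H\geq2$, a task has *horizon $H$* if some optimal policy satisfies $T_1(\pi)\le H$. Cycles and unbounded episodes are allowed.

Our guarantees compare with any policy that has $T_1(\pi)\le H$. In every task such policies approach $J^*$ as $H\to\infty$: follow a near-optimal policy for a long time, and a stationary one afterward.

No bound below depends on the number of states. The results therefore also cover non-negative intermediate rewards in tasks with bounded episodes, if the running total is stored in the state and paid at the goal.

## 4 The Independent and the Chained Gamma Ensemble

A *coupled ensemble* of $M$ modules is given by a non-negative $M\times M$ matrix $C$ with spectral radius below 1 and a non-negative vector $w$. Write $V_j(s)=\max_aQ_j(s,a)$, with $V_j=0$ at goals. After an observation $(s,a,r,s')$, every module is updated by

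$$Q_k(s,a)\leftarrow Q_k(s,a)+\alpha\Big(w_kr+\sum_jC_{kj}V_j(s')-Q_k(s,a)\Big).\tag{1}$$

We exclude modules whose values vanish in all tasks, so every entry of $(I-C)^{-1}w$ is positive.

**Independent modules.** The AR-IGE with discount factors $\Gamma\subset(0,1)$ is the case $C=\operatorname{diag}(\Gamma)$, $w=\mathbf 1$. The selection rule of [14] recovers a path length from two neighboring modules, which presupposes deterministic transitions. We instead select a module that maximizes the score

$$\sigma(\gamma)=\frac{V_\gamma(s_0)}{m(\gamma)},\qquad m(\gamma)=\max_{t=1,2,\dots}t\gamma^{t-1},\tag{2}$$

and follow its greedy policy for the whole episode.

**Chained modules.** Given $H$ and $\epsilon\in(0,1)$, put

$$L=\lceil\log_2H\rceil,\qquad q=\big\lceil49(1+\ln 2L)/\epsilon^2\big\rceil,\qquad M=q(L+2).\tag{3}$$

Divide the modules into consecutive blocks $0,\dots,L$. Block 0 has $2q$ modules and every other block has $q$. For module $k$ in block $i$, set

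$$d_k=2^i,\qquad \gamma_k=1-1/d_k,\qquad u_k=d_1+\dots+d_k.$$

The last module of block $i$ has $u_k=q2^{i+1}$. Take $w_k=1/u_k$, $C_{kk}=\gamma_k$, and $C_{k,k+1}=1-\gamma_k$ for $k<M$. All other entries of $C$ are zero.

Thus module $k$ is an ordinary Q-learner with discount factor $\gamma_k$ and reward $r/u_k+(1-\gamma_k)V_{k+1}(s')$, where $V_{M+1}=0$.

> **Algorithm 1: Policy of the Chained Gamma Ensemble**
>
> $s\leftarrow s_0$, $k\leftarrow1$
> **repeat**
> &emsp;take an action that maximizes $Q_k(s,\cdot)$ and observe the new state $s$
> &emsp;with probability $1-\gamma_k$, set $k\leftarrow\min(k+1,M)$
> **until** $s$ is a goal

## 5 Optimality

As in [14], we analyze converged values. They satisfy

$$Q_k(s,a)=E\Big[w_kr+\sum_jC_{kj}V_j(s')\ \Big|\ s,a\Big].\tag{4}$$

The vector $v=(I-C)^{-1}\mathbf1$ satisfies $Cv=v-\mathbf 1$, so the right side of (4) is a contraction in the maximum norm weighted by $v$. The solution is therefore unique. By the stochastic approximation theorem for such contractions [16], update (1) converges to it almost surely when each state-action pair has learning rates with $\sum\alpha=\infty$ and $\sum\alpha^2<\infty$.

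We first prove the guarantee for independent modules and its sharpness. We then do the same for coupled modules.

### 5.1 Preliminaries

Consecutive terms of the sequence $t\gamma^{t-1}$ have ratio $\gamma(t+1)/t$. Hence

$$m(\gamma)=t\gamma^{t-1}\quad\Longleftrightarrow\quad\gamma\in I_t:=\Big[\frac{t-1}t,\frac t{t+1}\Big].$$

A *sure choice of length $t$* is an action after which the episode lasts exactly $t$ steps and pays $t$. Its average reward is 1.

**Lemma 1.** *Every greedy policy $\pi_\gamma$ of an independent module satisfies $J(\pi_\gamma)\ge\sigma(\gamma)$.*

*Proof.* A greedy policy is optimal for discount $\gamma$, and $\gamma^{T-1}\le m(\gamma)/T$. So $V_\gamma(s_0)=E^{\pi_\gamma}[\gamma^{T-1}R]\le m(\gamma)J(\pi_\gamma)$. ∎

### 5.2 Existence and Identification of a Good Module

**Theorem 1.** *In any task, let $\pi$ be a policy with $T_1(\pi)\le H$, and put*

$$\kappa=1+\frac1e\ln\frac{T_1(\pi)}{T_0(\pi)}\ \le\ 1+\frac1e\ln H.$$

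*The policy $\hat\pi$ selected by (2) satisfies:*

1. *$J(\hat\pi)\ge J(\pi)/\kappa$, if $\Gamma=\{t/(t+1):1\le t\le H\}$.*
2. *$J(\hat\pi)\ge e^{-h^2/8}J(\pi)/\kappa$, if $h>0$ and $\Gamma=\{\exp(-e^{-ih}):0\le i\le\lceil(\ln H)/h\rceil\}$.*
3. *$J(\hat\pi)\ge J(\pi)$, if $T_0(\pi)=T_1(\pi)$ and $\Gamma=\{(2i-1)/(2i):1\le i\le\lceil H/2\rceil\}$.*

A deterministic task has an optimal policy with $T_0=T_1$, so part 3 contains Theorem 1 of [14].

By Lemma 1, it is enough to find a module with a large score. Write $\gamma=e^{-\lambda}$ and $f(\lambda)=E^\pi[Re^{-\lambda T}]$. Since $te^{-\lambda t}\le1/(e\lambda)$,

$$\sigma(\gamma)\ \ge\ \frac{f(\lambda)}{\gamma\,m(\gamma)}\ \ge\ e\lambda f(\lambda).\tag{5}$$

**Lemma 2.** *Some $\lambda\in[1/T_1,1/T_0]$ satisfies $e\lambda f(\lambda)\ge J(\pi)/\kappa$.*

*Proof.* Let $X$ be the maximum of $e\lambda f(\lambda)$ on this interval. Rewarded episodes have $T\ge T_0$, so for $\lambda\ge1/T_0$,

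$$f(\lambda)\le f(1/T_0)e^{1-\lambda T_0}\le XT_0e^{-\lambda T_0}.$$

The function $\ln f$ is convex with right derivative $-T_1$ at 0. Its derivative is therefore at least $-T_1$ everywhere. So for $\lambda\le1/T_1$,

$$f(\lambda)\le f(1/T_1)e^{1-\lambda T_1}\le XT_1e^{-\lambda T_1}.$$

Integrating over the three ranges gives

$$J(\pi)=\int_0^\infty f(\lambda)\,d\lambda\le X\Big[\Big(1-\frac1e\Big)+\frac1e\ln\frac{T_1}{T_0}+\frac1e\Big]=\kappa X.\qquad∎$$

*Proof of Theorem 1.* Take $\lambda$ from Lemma 2. It lies in $[1/H,1]$.

For part 1, $e^{-\lambda}\le H/(H+1)$, so $e^{-\lambda}\in I_t$ for some $t\le H$. On $I_t$, the middle term of (5) equals $E^\pi[R\gamma^{T-t}]/t$. This is convex in $\ln\gamma$, and non-decreasing if $t=1$. It is thus maximal at an endpoint of $I_t$ that belongs to $\Gamma$.

For part 2, write $\lambda=\theta\lambda_1+(1-\theta)\lambda_2$ with $\theta\in[0,1]$ and neighboring grid points $\lambda_2=e^h\lambda_1$. Hölder's inequality gives $f(\lambda)\le f(\lambda_1)^\theta f(\lambda_2)^{1-\theta}$. Hoeffding's lemma, for a variable with values $\ln\lambda_1$ and $\ln\lambda_2$, gives $\lambda\le e^{h^2/8}\lambda_1^\theta\lambda_2^{1-\theta}$. Hence $\max_i\lambda_if(\lambda_i)\ge e^{-h^2/8}\lambda f(\lambda)$, and (5) applies.

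For part 3, all rewarded episodes have the same length $t\le H$. Some $\gamma\in\Gamma$ lies in $I_t$, and it has $\sigma(\gamma)\ge E^\pi[R]/t=J(\pi)$. ∎

### 5.3 Limits of Independent Modules

The logarithmic loss cannot be avoided by adding modules or by selecting them differently.

**Theorem 2.**

1. *For all integers $1\le t_0\le t_1$, there is a task with all episode lengths in $[t_0,t_1]$ and $J^*>\frac1e\ln(t_1/t_0)$ in which every policy whose first action is greedy for some $\gamma\in(0,1)$ has $J=1$.*
2. *If $|\Gamma|<\lceil H/2\rceil$, there is a deterministic task of horizon $H$ in which no module is optimal.*

*Proof.* For part 1, offer the sure choices of lengths $t_0,\dots,t_1$ and one lottery. The lottery draws its length uniformly from these values and pays $(t_1-t_0+1)/e$. Its average reward is $\frac1e\sum_{t=t_0}^{t_1}1/t>\frac1e\ln(t_1/t_0)$. Its discounted value is $G(\gamma)=\frac1e\sum_{t=t_0}^{t_1}\gamma^{t-1}$.

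Let $\gamma\in I_t$. In each of three cases, a sure choice has a strictly larger value.

- If $t_0\le t\le t_1$, the function $(1-\gamma)t\gamma^{t-1}$ decreases on $I_t$ to $(t/(t+1))^t>1/e$. So $t\gamma^{t-1}>1/(e(1-\gamma))\ge G(\gamma)$.
- If $t>t_1$, then $\gamma\ge t_1/(t_1+1)$. So $t_1\gamma^{t_1-1}>t_1/e\ge G(\gamma)$.
- If $t<t_0$, then $1/(1-\gamma)\le t_0$. So $G(\gamma)\le t_0\gamma^{t_0-1}/e$.

For part 2, each $\gamma$ lies in at most two of the intervals, so $\Gamma$ misses some $I_t$ with $t\le H$. Then $t\gamma^{t-1}<m(\gamma)$ for all $\gamma\in\Gamma$. For each $\gamma\in\Gamma$, offer a sure choice whose length attains $m(\gamma)$. Add a path of length $t$ with reward slightly above $t$. This path is the only optimal choice, and no module takes it. ∎

For $t_0\ge2$, part 1 extends to every rule that picks the first action from the table of all values $Q_\gamma(s_0,\cdot)$. Let $n$ first actions lead to $n$ copies of the choices, each shortened by one step, and keep the lottery in only one copy. The table does not depend on which copy this is. For some placement, the rule therefore earns at most $1+J^*/n$.

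### 5.4 Near-Optimality of the Chained Ensemble

**Theorem 3.** *In any task, the policy $\hat\pi$ of Algorithm 1 satisfies $J(\hat\pi)\ge J(\pi)-\epsilon J^*$ for every $\pi$ with $T_1(\pi)\le H$. In particular, the $M=O(\epsilon^{-2}\ln H\ln\ln H)$ modules of (3) give*

$$J(\hat\pi)\ge(1-\epsilon)J^*$$

*in every task of horizon $H$.*

The proof treats the module index as a clock. Module $k$ is used for $X_k$ steps, where the $X_k$ are geometric on $\{1,2,\dots\}$ with means $d_k$, independent of each other and of the task. For $k=M$, we count steps up to the first attempted increment.

Put $\tau_k=X_1+\dots+X_k$ and $\tau_0=0$. Define $W_t=1/u_k$ for $\tau_{k-1}<t\le\tau_k$, and $W_t=0$ for $t>\tau_M$. The agent can react to errors of this clock, so we need $W_t\approx1/t$ at all times simultaneously.

**Lemma 3.** *Let $\delta=\epsilon/7$. There is a function $\Delta\ge0$ of $X_1,\dots,X_M$ with $E\Delta\le3\delta+1/q$ such that*

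$$tW_t\le1+\Delta\ \text{ for all }t,\qquad tW_t\ge1-\Delta\ \text{ for }t\le qH.$$

*Proof.* For $1\le i\le L$, let $Y_i$ be the maximum of $|\tau_k-u_k|/(q2^i)$ over the modules $k$ in blocks $0,\dots,i$. Put $Y=\max_iY_i$ and $\Delta=Y+1/q$.

Let $\tau_{k-1}<t\le\tau_k$. If $k$ is in block 0, then $t=u_k$. If $k$ is in block $i\ge1$, then $|t-u_k|\le q2^iY+2^i$ and $u_k\ge q2^i$. In both cases $|tW_t-1|\le\Delta$. If $\tau_M<t\le qH$, then $u_M-\tau_M>q2^L$, so $\Delta>1$. Both inequalities follow.

For $|\theta|d_k\le1/2$,

$$Ee^{\theta X_k}=\frac1{1+d_k(e^{-\theta}-1)}\le\frac1{1-\theta d_k}\le e^{\theta d_k+\theta^2d_k^2}.$$

The sum of $d_k^2$ over blocks $0,\dots,i$ is at most $2q4^i$. Apply Doob's maximal inequality to the submartingales $e^{\theta(\tau_k-u_k)}$ with $\theta=\pm\delta2^{-i}$, and take a union bound over $i$. This gives

$$P(Y\ge y)\le2L\,e^{-q\delta(y-2\delta)}.$$

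Integrating the minimum of this bound and 1 yields $EY\le2\delta+(1+\ln2L)/(q\delta)\le3\delta$. ∎

*Proof of Theorem 3.* Consider the MDP on pairs $(s,k)$ that pays $r/u_k$, increments $k$ with probability $1-\gamma_k$ after each step, and stops at a goal or when $k$ passes $M$. Under every policy it stops in finite expected time. Its optimality equation for total reward is (4), so the greedy policy maximizes $E[RW_T]$. The policy $\pi$, run without looking at $k$, is a competitor. Hence

$$E^{\hat\pi}[RW_T]\ge E^\pi[RW_T].\tag{6}$$

Given $X_1,\dots,X_M$, Algorithm 1 is a time-dependent policy of the original task. Its conditional expectation of $R/T$ is thus at most $J^*$, and Lemma 3 gives

$$E^{\hat\pi}[RW_T]\le J(\hat\pi)+J^*E\Delta.$$

The Cauchy–Schwarz inequality gives $E^\pi[R]^2\le E^\pi[RT]\,J(\pi)$, so $E^\pi[R]\le HJ(\pi)$. Episodes longer than $qH$ therefore contribute at most $J^*/q$ to $J(\pi)$. Under $\pi$ the episode is independent of $\Delta$, so

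$$E^\pi[RW_T]\ge J(\pi)-J^*/q-J^*E\Delta.$$

With (6) and $1/q\le\delta^2$, we obtain $J(\pi)-J(\hat\pi)\le(6\delta+3/q)J^*\le\epsilon J^*$. ∎

### 5.5 Number of Modules Required

Each factor in the size of the chain is necessary, including $\ln\ln H$. The next theorem allows arbitrary cycles in $C$ and any way of switching between modules.

**Theorem 4.** *There are absolute constants $c>0$ and $H_0$ with the following property. Let $H\ge H_0$ and $H^{-1/5}\le\epsilon\le10^{-5}$. For every coupled ensemble with*

$$M<c\,\epsilon^{-2}\ln H\ln\ln H,$$

*there is a task of horizon $H$ in which every policy whose first action is greedy for some module has $J<(1-\epsilon)J^*$.*

We construct a task on which a successful ensemble must keep time accurately (Lemma 4). We then show that accuracy at each time scale uses up part of the spectrum of $C$ (Lemma 5).

**The task.** Let $\Lambda=\sum_{t\le H}1/t$, and let $p_t=\frac1{2\Lambda t}+\frac12\mathbf1[t=H]$ for $1\le t\le H$. At $s_0$ the agent may take a lottery, which with probability $p_t$ lasts $t$ steps and pays $(1+2\epsilon)t$.

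Otherwise it is in a finite corridor. At each step $t=1,2,\dots$ it may end the episode with reward $t$, and at the last step it must do so. The corridor earns exactly 1. Hence the lottery is optimal, the task has horizon $H$, and $1<(1-\epsilon)(1+2\epsilon)=(1-\epsilon)J^*$.

The vector of module values in the corridor at step $t$, with $n$ further steps available, is given componentwise by

$$U_t^{(0)}=tw,\qquad U_t^{(n+1)}=\max\big(tw,\ CU_{t+1}^{(n)}\big).$$

It increases with $n$ and is bounded by $\sum_{i\geq0}(t+i)C^iw$. Its limit $U_t$ is positive and satisfies

$$U_t\ge tw,\qquad U_t\ge CU_{t+1},\qquad U_t/t\ \text{ is non-increasing in }t.\tag{7}$$

The last property follows by induction on $n$, because $(t+1)/t$ decreases.

If $U_1(k)$ exceeds module $k$'s value of the lottery for every $k$, a sufficiently long corridor proves the theorem. Suppose instead that for some $k$,

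$$U_1(k)\le(1+2\epsilon)\sum_{t\le H}p_t\,t\,(C^{t-1}w)_k.\tag{8}$$

We show that (8) contradicts the bound on $M$.

Scale $w$ so that $U_1(k)=1$. Let $\mu_t$ be row $k$ of $C^{t-1}$, and put $F_t=\mu_tU_t$ and $g_t=t\mu_tw$. By (7), $F_t$ is non-increasing and $g_t\le F_t\le1$. By (8), $\sum p_t(1-g_t)\le2\epsilon$. Hence

$$F_1-F_H\le4\epsilon,\qquad\sum_{t\le H}\frac{1-g_t}t\le4\epsilon\Lambda.\tag{9}$$

Put $\eta=80\epsilon$. Define the *age* of module $j$ by

$$n_j=\min\{t:U_t(j)\le(1+\eta)tw_j\},$$

with $\min\emptyset=\infty$. A pair $(t,j)$ is *early* if $t<n_j$, and *late* if $t\ge(1+6\eta)n_j$. Let $B=(1-1/H)C$, and give the pair the mass

$$\nu(t,j)=(B^{t-1})_{kj}\,w_j\le\mu_t(j)w_j.$$

**Lemma 4.** *The mass at time $t$ is at most $1/t$, and the mass at times in $[\sqrt H,H]$ is at least $\Lambda/2-4\epsilon\Lambda-2$. The early pairs have total mass at most $\Lambda/20+2$. The late pairs have total mass at most 3.*

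*Proof.* The mass at time $t$ is $(1-1/H)^{t-1}g_t/t$, which lies between $g_t/t-1/H$ and $1/t$. With (9) and $\sum_{\sqrt H\le t\le H}1/t\ge\Lambda/2-1$, this proves the first sentence. The same formula shows that the times $t>H/2$ have total mass at most 2.

By the definition of age, $F_t-g_t\ge\eta t\sum_{j:\,t<n_j}\nu(t,j)$. So (9) bounds the early mass at times $t\le H$ by $4\epsilon\Lambda/\eta=\Lambda/20$.

For a late pair, (7) gives

$$(C^tU_{2t})(j)\le\frac{2t}{t+n_j}(C^tU_{t+n_j})(j)\le\frac{2t}{t+n_j}U_{n_j}(j)\le\frac{1+\eta}{1+3\eta}\,tw_j\le(1-\eta)tw_j.$$

All components of $U_t-C^tU_{2t}$ are non-negative. Therefore

$$F_t-F_{2t}=\mu_t(U_t-C^tU_{2t})\ge\eta t\sum_{j:\,(t,j)\text{ late}}\nu(t,j).$$

In the sum $\sum_{t\le H/2}(F_t-F_{2t})/t$, each difference $F_n-F_{n+1}$ with $n<H$ has coefficient at most $\sum_{n/2<t\le n}1/t\le1$. The sum is thus at most $4\epsilon$, and the late mass at times $t\le H/2$ is at most $1/20$. ∎

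**Paths and loops.** Let $\xi$ range over the paths from $k$ that repeat no module. Write $|\xi|$ for the number of modules on $\xi$, and $B(\xi)$ for the product of the entries of $B$ along it. Let $B_\xi$ be $B$ without the rows and columns of these modules. Cramer's rule, expanded along paths [8], states that for $|z|\le1$,

$$\big((I-zB)^{-1}\big)_{kj}=\sum_{\xi\text{ ending at }j}z^{|\xi|-1}B(\xi)\frac{\det(I-zB_\xi)}{\det(I-zB)}.$$

The ratio of determinants equals $\exp\sum_{\ell\ge1}\Pi_\xi(\ell)z^\ell$, where

$$\Pi_\xi(\ell)=\big(\operatorname{tr}B^\ell-\operatorname{tr}B_\xi^\ell\big)/\ell.$$

These numbers are non-negative and summable. Let $T_\xi=|\xi|+\sum_\ell\ell N_\ell$, where the $N_\ell$ are independent Poisson variables with means $\Pi_\xi(\ell)$. We call $N_\ell$ the number of loops of length $\ell$. Comparing coefficients gives

$$\nu(t,j)=\sum_{\xi\text{ ending at }j}m_\xi\,P(T_\xi=t),\qquad m_\xi=w_jB(\xi)e^{\sum_\ell\Pi_\xi(\ell)}\ge0.\tag{10}$$

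For $0<\lambda\le1$, define

$$\Phi_B(\lambda)=\lambda\operatorname{tr}\big(I-(1-\lambda)B\big)^{-1}.$$

This function is non-decreasing with values in $[0,M]$. Indeed, write an eigenvalue of $B$ as $1-\beta-\mathrm i\omega$ with $\beta>0$, and put $\psi=\lambda/(1-\lambda)$. The real part of its contribution is

$$\frac{\psi(\psi+\beta)}{(\psi+\beta)^2+\omega^2}.$$

This goes from 0 to 1, and its derivative in $\psi$ has the positive numerator $\beta(\psi+\beta)^2+(2\psi+\beta)\omega^2$. The same argument shows that $\Phi_{B_\xi}$ is non-decreasing.

**Lemma 5.** *Let $n\ge2M$, $0<x\le n/64$ and $D\ge1$. Put $y=x/\sqrt D$ and $\lambda=n/(16y^2)$, and assume $\lambda\le1$. If some path $\xi$ satisfies*

$$P(T_\xi\ge n)\ge\tfrac12,\qquad P(T_\xi\ge n+x)<\tfrac1{16}e^{-16D},$$

*then $\Phi_B(\lambda)-\Phi_B(\lambda/8)\ge n^2/(512y^2)$.*

*Proof.* Write $\Pi=\Pi_\xi$. For a bounded function $f\ge0$, add independent Poisson numbers of extra loops with means $f(\ell)\Pi(\ell)$, and let $S_f$ be their total length. No $f$ can satisfy both

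$$P(S_f\ge x)\ge\tfrac12\qquad\text{and}\qquad\sum_\ell f(\ell)^2\Pi(\ell)\le16D.\tag{11}$$

To see this, note that the first condition gives $P(T_\xi+S_f\ge n+x)\geq1/4$. The likelihood ratio of the enlarged loop counts with respect to the original ones has second moment $\exp\sum f^2\Pi$. The Cauchy–Schwarz inequality would then give $1/16\le e^{16D}P(T_\xi\ge n+x)$, contrary to the hypothesis.

We use this fact twice. First,

$$\sum_{\ell>x}\Pi(\ell)\le\tfrac18.\tag{12}$$

Otherwise take $f(\ell)=\mathbf1[\ell>x]/\sum_{\ell'>x}\Pi(\ell')$. Then $P(S_f\ge x)=1-1/e$ and $\sum f^2\Pi\le8$, so (11) holds.

Second,

$$v(z):=\sum_{\ell\le z}\ell^2\Pi(\ell)<z^2\qquad\text{for }y\le z\le x.\tag{13}$$

Otherwise take $f(\ell)=4x\ell\,\mathbf1[\ell\le z]/v(z)$. Then $S_f$ has mean $4x$ and variance at most $4x^2$, so $P(S_f<x)\le4/9$ by Chebyshev's inequality. Also $\sum f^2\Pi=16x^2/v(z)\le16D$, so again (11) holds.

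Apply (13) to those of $z=x,x/2,x/4,\dots$ that exceed $y$. This gives

$$\sum_{y<\ell\le x}\ell\Pi(\ell)\le\sum_z\frac{2v(z)}z\le4x\le\frac n{16}.$$

By (12), with probability at least $3/8$ we have $T_\xi\ge n$ and no loop longer than $x$. On this event, the loops of length at most $x$ have total length at least $n-M\ge n/2$. Their expected total length is thus at least $3n/16$. It follows that

$$Z:=\sum_{\ell\le y}\ell\Pi(\ell)\ge n/8.$$

Now let $\varphi=\Phi_B-\Phi_{B_\xi}$. Expanding the traces gives

$$\varphi(\theta)=\theta\Big(|\xi|+\sum_{\ell\ge1}(1-\theta)^\ell\,\ell\Pi(\ell)\Big).$$

Since $(1-\lambda)^\ell\ge1-\lambda\ell$ and $\lambda v(y)\le n/16\le Z/2$,

$$\varphi(\lambda)\ge\lambda\big(|\xi|+Z/2\big).$$

Since $\theta\ell(1-\theta)^\ell\le1$, the terms with $\ell>x$ contribute at most $1/8$ to $\varphi(\theta)$, by (12). Hence

$$\varphi(\lambda/8)\le\frac\lambda8\Big(|\xi|+\frac{3Z}2\Big)+\frac18.$$

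Subtracting and using $n/y\ge64$, we get

$$\varphi(\lambda)-\varphi(\lambda/8)\ge\frac{5\lambda Z}{16}-\frac18\ge\frac{5n^2}{2048y^2}-\frac18\ge\frac{n^2}{512y^2}.$$

The increment of $\Phi_B$ is at least as large, because $\Phi_{B_\xi}$ is non-decreasing. ∎

*Proof of Theorem 4.* Take $c=10^{-12}$ and $D=(\ln\Lambda)/32$. For large $H$, we have $D\ge1$ and $M\le\sqrt H/4$. Call a path $\xi$ ending at $j$ *good* if

$$P(T_\xi<n_j)\le\frac12,\qquad P\big(T_\xi\ge(1+6\eta)n_j\big)<\frac{e^{-16D}}{16}=\frac1{16\sqrt\Lambda}.$$

By (10), Lemma 4 and Markov's inequality, the weights $m_\xi$ of the other paths sum to at most $\Lambda/10+4+48\sqrt\Lambda$.

From the mass at times in $[\sqrt H,H]$, remove the early pairs, the late pairs, and the contributions of paths that are not good. For large $H$, at least $\Lambda/4$ remains. All of it comes from good paths and from pairs with $n_j\le t<2n_j$. In particular, the ages involved exceed $\sqrt H/2\ge2M$.

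Ages in $[8^i,8^{i+1})$ account only for times in $[8^i,16\cdot8^i)$, whose mass is at most $1+\ln16<4$. So at least $\Lambda/16$ values of $i$ occur. Keep those of the more frequent parity, and choose one age for each. This gives at least $\Lambda/32$ ages of endpoints of good paths, any two of which differ by a factor greater than 8.

For each chosen age $n$, apply Lemma 5 with $x=6\eta n\le n/64$. Here $\lambda=D/(576\eta^2n)$. It is at most 1 for large $H$, because $\eta\ge H^{-1/5}$ and $n>\sqrt H/2$. The intervals $[\lambda/8,\lambda]$ for different chosen ages are disjoint, and $\Phi_B$ increases by at most $M$ in total. Therefore

$$M\ \ge\ \frac\Lambda{32}\cdot\frac D{512\cdot36\,\eta^2}\ \ge\ c\,\epsilon^{-2}\ln H\ln\ln H.$$

This contradicts the assumption on $M$. So (8) fails for every $k$, which proves the theorem. ∎

## 6 Examples

The following numbers are consequences of the theorems. No experiments were run.

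The 99 discount factors $0.01,\dots,0.99$ used in [14] meet $I_1,\dots,I_{12}$ but miss $I_{13}$. They are therefore optimal for all deterministic tasks of horizon 12, but not for all of horizon 13. By Theorem 1, six suitably placed modules give the same guarantee, and 99 cover horizon 198.

Suppose that noise makes the mean rewarded length of an optimal policy twice its shortest one. Part 1 of Theorem 1 then guarantees more than 79% of $J^*$, whatever the size of the task. For $H=1000$, part 2 with $h=\ln2$ retains 94% of this guarantee with 11 modules.

## 7 Conclusion

The optimality theorem of the AR-IGE is the fixed-length case of a guarantee that holds in all stochastic goal-only-reward MDPs. Independent modules lose a factor $\frac1e\ln H+O(1)$ in the worst case. Chained modules recover a $1-\epsilon$ fraction of the optimum. In the range of Theorem 4, $\Theta(\epsilon^{-2}\ln H\ln\ln H)$ coupled modules are necessary and sufficient for this.

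The lower bound concerns ensembles of the form (1) that are fixed before the task is known. The constants in Theorems 3 and 4 are not optimized, and we have not analyzed how many samples are needed to learn the values.

## References

1. Aldous, D., Shepp, L.: The least variable phase type distribution is Erlang. Stochastic Models 3(3), 467–473 (1987)
2. Carr, P.: Randomization and the American put. Review of Financial Studies 11(3), 597–626 (1998)
3. Csűrös, M.: Approximate counting with a floating-point counter. In: Computing and Combinatorics (COCOON) (2010)
4. Fedus, W., Gelada, C., Bengio, Y., Bellemare, M.G., Larochelle, H.: Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865 (2019)
5. Grand-Clément, J., Petrik, M.: Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. arXiv:2302.00036 (2023)
6. Kurth-Nelson, Z., Redish, A.D.: Temporal-difference reinforcement learning with distributed representations. PLoS One 4(10), e7362 (2009)
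7. Le Jan, Y.: Markov Paths, Loops and Fields. Lecture Notes in Mathematics 2026, Springer (2011)
8. Mason, S.J.: Feedback theory: Further properties of signal flow graphs. Proceedings of the IRE 44(7), 920–926 (1956)
9. Moghimi, M., Coache, A., Ku, H.: Decoupling time and risk: Risk-sensitive reinforcement learning with general discounting. arXiv:2602.04131 (2026)
10. Morris, R.: Counting large numbers of events in small registers. Communications of the ACM 21(10), 840–842 (1978)
11. Nelson, J., Yu, H.: Optimal bounds for approximate counting. arXiv:2010.02116 (2020)
12. Reinke, C.: The Gamma-Ensemble: Adaptive Reinforcement Learning via Modular Discounting. Ph.D. thesis, Okinawa Institute of Science and Technology (2018)
13. Reinke, C.: Time adaptive reinforcement learning. arXiv:2004.08600 (2020)
14. Reinke, C., Uchibe, E., Doya, K.: Average reward optimization with multiple discounting reinforcement learners. In: Neural Information Processing (ICONIP). Springer (2017). doi:10.1007/978-3-319-70087-8_81
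15. Schultheis, M., Rothkopf, C.A., Koeppl, H.: Reinforcement learning with non-exponential discounting. arXiv:2209.13413 (2022)
16. Tsitsiklis, J.N.: Asynchronous stochastic approximation and Q-learning. Machine Learning 16(3), 185–202 (1994)
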